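# The lowest dimension of slow responses in stable low-rank networks with Gaussian disorder

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network with strong low-rank structure can amplify a few directions of a high-dimensional input. When the connectivity also has a random part, the same amplification can make the network unstable. We ask how low-dimensional the response can be if the network must be stable with probability at least $1-\epsilon$. We consider linear networks of $N$ nodes with slow, i.i.d. inputs, in which a fixed matrix of rank at most $r$ is perturbed by independent Gaussian weights of variance $\rho^2/N$. For fixed $0<\rho<1$, $\epsilon\to0$ and $N\gg r+\log^2(1/\epsilon)$, we determine the smallest attainable participation ratio up to a factor $1+o(1)$. It is $4\rho^4\log^2(1/\epsilon)/r$ at fixed rank, and an explicit multiple of $\log(1/\epsilon)$ at large rank. Hence, in this model, a few principal components cannot explain a fixed share of the variance of a reliably stable network, and allowing a higher rank lowers the attainable dimension. The proofs rest on an exact law for the size of the response, valid for every $N$.

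## I. Introduction

Connectivity in many natural networks is dominated by a few dimensions [1], and it is often modeled as a low-rank matrix plus a random one [2]. Wan and Rosenbaum [3] recently studied how such networks respond to high-dimensional input when the low-rank part is strong. They found that responses are often high-dimensional. The exceptions have misaligned left and right singular vectors, and in these networks non-normal amplification lifts a few principal components above the rest.

Their analysis assumes that the network is stable. But the connectivity is random, so stability is an event, and its probability depends on the same structure that produces the amplification. This suggests a question: *how low-dimensional can the response be, given how often the network is allowed to be unstable?*

Earlier work treats the two sides of this question separately. The dimension of activity [4] and the probability of instability [5–7] are both known for networks without structure. For structured networks, there is a large-$N$ formula for the mean response power [8], and strong rank-one structure is known to create random outlying eigenvalues [9, 10]. To our knowledge, no previous result bounds the dimension of a structured network in terms of its probability of instability. Appendix A gives a closer comparison.

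In this study, we answer the question for linear networks with Gaussian disorder and slow, i.i.d. input. We first express the law of the response size in terms of the structured part alone (Claim 1). We then obtain a formula for the dimension of any reliably stable network (Claim 2), and a lower bound on it that needs no assumption on rank, strength or alignment (Claim 3). Our main result is the asymptotic minimum of the dimension over all structures of a given low rank, as the probability of instability tends to zero in large networks (Claim 4). All four claims are proved in Appendices B–E.

## II. Amplification and instability in a network with rank-one structure

We use the linear model of [3],

$$\tau\frac{d\mathbf z}{dt}=-\mathbf z+W\mathbf z+\mathbf x,\qquad W=W_0+W_1,\qquad W_1=\frac{\rho}{\sqrt N}Z,$$

where $Z$ is an $N\times N$ matrix of independent standard Gaussians. The network is *stable* if every eigenvalue of $W$ has real part less than 1.

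The basic low-dimensional example in [3] is $W_0=c\,\mathbf u\mathbf v^T$, with orthogonal unit vectors $\mathbf u$ and $\mathbf v$. If we omit $W_1$, slow input produces one principal component with variance about $c^2$, while $N-2$ others have variance 1. A gap in the spectrum therefore opens as soon as $|c|\gg1$. To explain a fixed share of the variance, however, the first component needs $|c|$ of order $\sqrt N$.

At this scale $W_1$ matters. It connects $\mathbf u$ back to $\mathbf v$ with a random weight of order $1/\sqrt N$, which closes a feedback loop with gain of order one. For $|c|=\gamma\sqrt N$ and $\rho<1$, Claim 1 below shows that the probability of instability is at least

$$\Phi\!\left(-\frac{\sqrt{1-\rho^2}}{\rho\gamma}\right)-o(1),$$

where $\Phi$ is the standard normal distribution function. Enlarging the network does not remove this risk. For $N=200$ and $\rho=0.5$, the exact bound is about $0.8\%$ at $|c|=10$ and about $11\%$ at $|c|=20$.

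One might hope to avoid this cost by using feedforward chains, slow modes or strong negative feedback. We next show that no choice of low-rank structure avoids it.

## III. General limits on the dimensionality of stable networks

### A. Assumption 1: The structure is chosen independently of the random part.

We take $W_0$ to be any deterministic real matrix and $\rho>0$. A random $W_0$ that is independent of $W_1$ can be treated by conditioning on it.

### B. Assumption 2: Inputs are i.i.d. and slow.

As in [3], we work with the quasi-steady state covariance

$$C=[I-W]^{-1}[I-W]^{-T}.$$

Let $\lambda_1\ge\dots\ge\lambda_N$ be its eigenvalues. We measure dimension by the participation ratio

$$D=\frac{(\sum_j\lambda_j)^2}{\sum_j\lambda_j^2}.$$

This differs from the definition in [3], which asks only for a diverging gap between eigenvalues. As Section II shows, a gap can be present when the leading components explain almost none of the variance.

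### C. Assumption 3: The network is reliably stable.

We assume that $W$ is stable with probability at least $1-\epsilon$, and write

$$L=\log(1/\epsilon).$$

Asymptotic statements under this assumption refer to sequences of networks with $\epsilon\to0$. Unless stated otherwise, $N$, $\rho$ and $W_0$ may vary arbitrarily along the sequence.

### D. The size of the response obeys an exact law.

Rescale the network with and without its random part by setting

$$X=\frac{\sqrt N}{\rho}[I-W],\qquad A=\frac{\sqrt N}{\rho}[I-W_0].$$

Then $X$ has the law of $A+Z$. For an invertible matrix $M$, let $w_1(M)\ge\dots\ge w_N(M)$ be the eigenvalues of $(M^TM)^{-1}$, and define

$$m(M)=\sum_jw_j(M),\qquad v(M)=\sum_jw_j(M)^2,\qquad Q_M=\|M^{-1}\mathbf g\|^2.$$

Here $\mathbf g$ is an independent standard Gaussian vector. Thus $w_j(X)=\rho^2\lambda_j/N$, and $Q_X$ is $\rho^2$ times the mean square response per node to the input $\mathbf g$. When the argument is omitted, $w_j$, $m$ and $v$ refer to $A$.

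**Claim 1.** *Under Assumption 1, suppose that $A$ is invertible.*

*(a) For every $s>0$,*
$$E\,\operatorname{sgn}\det(A+\sqrt sZ)=\operatorname{sgn}(\det A)\,P(Q_A\le1/s).$$

*(b) The variables $Q_X$ and $Q_A$ can be coupled so that*
$$Q_X=\frac{Q_A}{1-Q_A}\quad\text{whenever }Q_A<1.$$

*If $A$ is singular, the expectation in (a) is zero.*

Every stable network has $\det X>0$. So Assumption 3 with $\epsilon<1/2$ implies that $\det A>0$ and

$$P(Q_A>1)\le2\epsilon.\tag{1}$$

In words, instability is at least half as likely as the event that a random input drives the purely structured network to a root mean square response above $1/\rho$.

### E. The dimension is determined by the structured part.

Without its random part, the network would have dimension $D_0=m^2/v$. When $m<1$, define

$$\kappa=\frac{\sqrt v}{1-m}.$$

**Claim 2.** *Under Assumptions 1 and 2, consider any sequence of networks with $A$ invertible, $m<1$ and $\kappa\to0$. Then*

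$$m(X)\sim\frac m{1-m},\qquad v(X)\sim\frac v{(1-m)^4},\qquad D\sim(1-m)^2D_0=\frac{m^2}{\kappa^2},$$

*where $\sim$ means that the ratio tends to 1 in probability.*

For $W_0=0$, this is the formula $D\sim N(1-\rho^2)^2$ of Hu and Sompolinsky [4]. Claim 2 also covers networks in which a few outlying principal components control $D$.

### F. Reliable stability forces high dimension.

**Claim 3.** *Under Assumptions 1–3 with $\epsilon\to0$, the hypotheses of Claim 2 hold. For every $\eta>0$, with probability tending to 1,*

$$D\ge(4-\eta)\,m^2L\qquad\text{and}\qquad\frac{\lambda_1}{\sum_j\lambda_j}\le\frac{2+\eta}{mL}.$$

*If $W_0$ has rank at most $r$, then $m\ge\rho^2(1-r/N)$.*

Hence, for fixed $\rho$ and any rank up to $N/2$, explaining a fixed share of the variance requires a number of principal components at least of order $\log(1/\epsilon)$.

## IV. The lowest dimension attainable at a given rank

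For $a\ge1$, define

$$h(a)=\frac{a-1-\log a}2,\qquad\psi_\rho(a)=\left(\rho^2+\frac{1-\rho^2}a\right)^2\frac{(a-1)^2}{h(a)},$$

with $\psi_\rho(1)=4$ by continuity. For $\ell\ge0$, let

$$\Psi_\rho(\ell)=\min\{\psi_\rho(a):a\ge1,\ h(a)\ge\ell\}.$$

**Claim 4.** *Fix $0<\rho<1$ and $\eta>0$. Under Assumptions 1 and 2, consider any sequence of triples $(N,r,\epsilon)$ with $r\ge1$, $\epsilon\to0$ and $(r+L^2)/N\to0$.*

*(a) If $W_0$ has rank at most $r$ and Assumption 3 holds, then with probability tending to 1,*
$$D\ge(1-\eta)\,L\,\Psi_\rho(L/r).$$

*(b) There are a constant $d>0$ and matrices $W_0=U\Sigma V^T$ of rank at most $r$, with $V^TU=0$ and diverging non-zero singular values, such that the following holds. Eventually, $W$ has spectral radius less than $1-d$ with probability at least $1-\epsilon$. Moreover, with probability tending to 1,*
$$D\le(1+\eta)\,L\,\Psi_\rho(L/r).$$

The networks in (b) are higher-rank versions of the example in Section II, with asymptotically equal singular values. To leading order, this single feedforward stage is therefore optimal among all low-rank structures. It also keeps the eigenvalues a fixed distance from instability.

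**Small rank.** For large $a$, the function $\psi_\rho$ is increasing and asymptotic to $2\rho^4a$. Hence $\Psi_\rho(\ell)\sim4\rho^4\ell$ as $\ell\to\infty$. For $r\ll L$, the lowest dimension is

$$(1+o(1))\,\frac{4\rho^4}{r}\log^2(1/\epsilon).$$

Doubling the rank *halves* the attainable dimension. Sharing the amplification among several directions makes it less likely that any one of them closes an unstable loop.

**Large rank.** For $r\gg L$, the lowest dimension is $(\Psi_\rho(0)+o(1))\log(1/\epsilon)$. The optimal design changes at $\rho^2=2/3$.

If $\rho^2<2/3$, then $\psi_\rho'(1)=8(\rho^2-2/3)$ is negative. So $\Psi_\rho(0)<4$, and the minimum is attained at some $a_*>1$. Rank $L/h(a_*)$ is then enough, and more does not help. At $\rho=0.5$, the value used in [3], this rank is about $1.1L$ and the dimension is about $2.13L$.

If $\rho^2\ge2/3$, then $\Psi_\rho(0)=4$. Indeed, $\psi_\rho\ge f^2/h$ with $f(a)=(2a+1)(a-1)/(3a)$. The inequality of arithmetic and geometric means gives

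$$(f^2)'=\frac{2(a-1)}{9a}\left(4a+2+\frac2a+\frac1{a^2}\right)\ge\frac{2(a-1)}a=4h',$$

so $f^2\ge4h$.

## V. Discussion

Wan and Rosenbaum showed that aligned low-rank structure gives high-dimensional responses. Our results show that, when dimension is measured by the share of variance, misaligned structure escapes this conclusion only at a risk of instability. At fixed $\rho$, a family of low-rank networks whose participation ratio stays bounded must be unstable with probability bounded away from zero, however large the networks are.

This constrains explanations of low-dimensional activity in circuits that remain stable as their weights vary. One explanation that remains available is low-dimensional input. Another is structure tuned to the realized $W_1$. For example, suppose that $\mathbf u$ lies in an invariant subspace of $W_1$ and $\mathbf v$ is orthogonal to that subspace. Adding $c\,\mathbf u\mathbf v^T$ then changes no eigenvalue, while $D\to1$ as $c\to\infty$. So Assumption 1 cannot be dropped.

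We have not treated non-Gaussian weights, nonlinear dynamics, or the equal-time covariance under fast input. The constants in Claims 3 and 4 are asymptotic, and we do not claim that the constant 2 in Claim 3 is optimal.

## Appendix A: Comparison to previous work

Ahmadian, Fumarola and Miller [8] used a diagrammatic expansion to find the boundary of the limiting spectrum and the mean response power of structured random networks. In our notation, these give the threshold $m=1$ and the formula $m/(1-m)$. They also observed that a few small singular values of $I-W_0$ can produce outliers that the expansion may not describe. Claim 1(b) is a distributional version of their formula that is exact at finite $N$ and covers that case.

Hu and Sompolinsky [4] found the covariance spectrum for $W_0=0$ and showed that low-rank perturbations preserve its bulk. Recent extensions concern discrete-time [11] and nonlinear [12] random networks. Hennequin, Vogels and Gerstner [13] described a different trade-off, between amplification and slowing in random balanced networks. The outliers at scale $\sqrt N$ in Section II were observed by Rajan and Abbott [9] and characterized by Tao [10].

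The function $h$, evaluated at the squared radius, is the large deviation rate for the spectral radius of a real Gaussian matrix [5–7]. In Appendix E we compare moments of matrix powers with their real Gaussian counterparts, a device also used by Han [7].

We do not regard Claim 1(a) as new in substance. By the reflection principle, it describes the time at which matrix Brownian motion first becomes singular. The law of that time is known in terms of hypergeometric functions of a matrix argument [14]. We give a direct proof of the form we need. For $N=1$, Claim 1(b) is a form of Geary's transformation for a ratio of Gaussians [15].

## Appendix B: Proof of the exact law (Claim 1)

If $A$ is singular, some reflection fixes its column space. Applying this reflection preserves the law of $A+\sqrt sZ$ and reverses the sign of the determinant, so the expectation is zero.

Now let $A$ be invertible. By scaling, it suffices to prove (a) for $s=1$. Put $M=I+A^{-1}Z$, and let $\mathbf e$ be an independent uniform unit vector. Computing the volume of $\{\mathbf y:\|M\mathbf y\|\le1\}$ in polar coordinates gives

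$$\operatorname{sgn}\det M=E_{\mathbf e}\,\frac{\det M}{\|M\mathbf e\|^N}.$$

The absolute value of the integrand has mean 1, so we may integrate in any order.

Condition on $\mathbf e$ and on $\mathbf g=Z\mathbf e$, which is standard Gaussian and independent of $\mathbf e$. Write $\mathbf b=A^{-1}\mathbf g$, so that $M\mathbf e=\mathbf e+\mathbf b$. In an orthonormal basis that starts with $\mathbf e$, the other columns of $Z$ are independent and centered, and $\det M$ is affine in each of them. Its conditional mean is therefore $\det(I+\mathbf b\mathbf e^T)=1+\mathbf e\cdot\mathbf b$. Hence

$$E\operatorname{sgn}\det M=E_{\mathbf g}E_{\mathbf e}\,\frac{\mathbf e\cdot(\mathbf e+\mathbf b)}{\|\mathbf e+\mathbf b\|^N}.$$

The inner average is the normalized flux through the unit sphere of a point charge at $-\mathbf b$. By Gauss's law, it equals 1 if $\|\mathbf b\|<1$ and 0 if $\|\mathbf b\|>1$. This proves (a).

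For (b), define

$$u_s(M)=E\operatorname{sgn}\det(M+\sqrt sZ).$$

Variances of independent Gaussians add, so $u_{s+1}(A)=E\,u_s(X)$. Applying (a) to both sides, with $y=1/(1+s)$, gives

$$P(Q_A\le y)=E\left[\operatorname{sgn}\det(A^{-1}X)\ \mathbf 1\left\{\frac{Q_X}{1+Q_X}\le y\right\}\right],\qquad0<y<1.$$

Both sides are distribution functions of finite signed measures on $(0,1)$, so these measures agree. Thus the law of $Q_A$, restricted to $(0,1)$, is bounded above as a measure by the law of $Q_X/(1+Q_X)$. Coupling the two variables to agree on this common part proves (b). ∎

## Appendix C: Proof of the dimension formula (Claim 2)

Claim 1 gives the law of $Q_X$ averaged over networks. We show that a typical single network has nearly the same law, and then read off its mean and variance. In this appendix, $K$ denotes an absolute constant that may change between lines.

Any polynomial $T$ of degree at most two in Gaussian variables satisfies

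$$ET^4\le81(ET^2)^2,\qquad P\left(T^2\ge\tfrac12ET^2\right)\ge\tfrac1{324}.\tag{2}$$

The first inequality is hypercontractivity [16], and the second follows by the Paley–Zygmund inequality. In particular, $\min\{ET^2,1\}\le K\,E\min\{T^2,1\}$.

**Step 1: A rough bound on $v(X)$.** Put

$$\xi=\frac{Q_A-m}{1-m},\qquad Y=(1-m)(1+Q_X)-1.$$

Then $E\xi=0$ and $E\xi^2=2\kappa^2$. Under the coupling of Claim 1(b), $Y=\xi/(1-\xi)$ whenever $\xi<1$. Treating $|\xi|\le1/2$ and $|\xi|>1/2$ separately gives $E\min\{Y^2,1\}\le8\kappa^2$.

Given $X$, the variable $Y$ is a quadratic polynomial in $\mathbf g$ with variance $2(1-m)^2v(X)$. By (2) and the Cauchy–Schwarz inequality,

$$E\min\left\{(1-m)\sqrt{v(X)},\,1\right\}\le K\kappa.$$

Let $X_t$ be a matrix Brownian motion started at $A$, and identify $X$ with $X_1$. Applying the last bound to $A/\sqrt t$ gives, for $0<t\le1$,

$$E\min\left\{\sqrt{v(X_t)},\ \frac1{t(1-tm)}\right\}\le\frac{K\sqrt v}{(1-tm)^2}.\tag{3}$$

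**Step 2: A gradient bound.** We show that for almost every $M$,

$$\|\nabla u_s(M)\|^2\le\min\left\{K\sqrt{v(M)},\ 1/s\right\}.\tag{4}$$

The bound $1/s$ follows by differentiating the Gaussian density.

For the other bound, write $\mu_j=w_j(M)$. By Claim 1(a), $|u_s(M)|$ equals $F=P(\sum_j\mu_jg_j^2\le1/s)$. The characteristic function of this sum is $\phi(\omega)=\prod_j(1-2i\mu_j\omega)^{-1/2}$, and it satisfies $|\phi(\omega)|\le(4v(M)\omega^2)^{-1/4}$. Differentiating the Fourier inversion formula gives

$$\left|\frac{\partial F}{\partial\mu_j}\right|\le\frac1{2\pi}\int\frac{|\phi(\omega)|}{|1-2i\mu_j\omega|}\,d\omega\le K\mu_j^{-1/2}v(M)^{-1/4}.$$

Where the singular values $\mu_j^{-1/2}$ of $M$ are distinct, their gradients with respect to $M$ are orthonormal. Therefore

$$\|\nabla u_s(M)\|^2=4\sum_j\mu_j^3\left(\frac{\partial F}{\partial\mu_j}\right)^2\le K\sqrt{v(M)}.$$

**Step 3: The law of the response is self-averaging.** Let $0<y\le(1+m)/2$ and $s=1/y-1$. For $0\le t\le1$,

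$$\frac1{s+1-t}=\frac y{1-ty}\le\frac2{1-tm}.$$

The process $u_{s+1-t}(X_t)$ is a bounded martingale. By Itô's isometry, (3) and (4),

$$\operatorname{var}u_s(X)=\int_0^1E\|\nabla u_{s+1-t}(X_t)\|^2\,dt\le K\int_0^1\frac{\sqrt v\,dt}{(1-tm)^2}=K\kappa.$$

Claim 1(a) identifies $|u_s(X)|$ and $|Eu_s(X)|=|u_{s+1}(A)|$ as probabilities. We obtain

$$E\left|P\left(\frac{Q_X}{1+Q_X}\le y\ \Big|\ X\right)-P(Q_A\le y)\right|^2\le K\kappa.\tag{5}$$

This also holds trivially for $y\le0$.

**Step 4: Convergence of moments.** It suffices to show that every subsequence has a further subsequence along which the claim holds. By (2), we may assume that $\xi/\kappa$ converges to a law $\nu$ with mean 0 and variance 2.

Fix a continuity point $b$ of $\nu$, and apply (5) with $y=m+b\sqrt v/(1+b\kappa)$. The two events in (5) are then $\{Y/\kappa\le b\}$ and $\{\xi/\kappa\le b/(1+b\kappa)\}$. So $P(Y/\kappa\le b\mid X)\to\nu((-\infty,b])$ in probability.

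Place the networks on one probability space. Along a further subsequence, this convergence holds almost surely on a countable dense set of $b$. The conditional laws of $Y/\kappa$ then converge weakly to $\nu$, and in particular are tight. By (2), their second moments are bounded, and hence so are their fourth moments. Their means and variances therefore converge:

$$\frac{(1-m)\,m(X)-m}{\kappa}\to0,\qquad\frac{(1-m)^2\,v(X)}{\kappa^2}\to1.$$

Finally, $\kappa/m=\sqrt v/m+\kappa\le1+\kappa$, so the first limit gives $m(X)\sim m/(1-m)$. The second gives the formula for $v(X)$, and $D=m(X)^2/v(X)$. ∎

## Appendix D: Proofs of the lower bounds (Claims 3 and 4(a))

### 1. A lower bound for quadratic forms

For each $\delta>0$ there is a $p(\delta)\in(0,1]$ such that

$$P\Big(0<\sum_j\alpha_j(g_j^2-1)<\delta\Big)\ge p(\delta)\tag{6}$$

for every unit vector $\alpha$ with non-negative entries, in any dimension.

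Suppose instead that the probability tends to zero along some sequence. Sort the entries, so that $\alpha_j\le j^{-1/2}$, and pass to a subsequence on which each entry converges. By the central limit theorem for the small entries, the sums converge in law to

$$T=\sum_{j\ge1}\alpha_j(g_j^2-1)+\sqrt2\,\alpha_0g_0,\qquad\sum_{j\ge0}\alpha_j^2=1.$$

Either $\alpha_0>0$ or $\alpha_1>0$. So $T$ is the sum of a variable with positive density on $(0,\infty)$ and an independent centered variable. The latter is non-positive with positive probability. Hence $P(0<T<\delta)>0$, which contradicts the portmanteau theorem.

### 2. The exponential cost of instability

Assume that $\epsilon\to0$. By (6), $P(Q_A>m)\ge p(1)$, so (1) forces $m<1$ eventually. Define

$$\Lambda(\theta)=\log Ee^{\theta(Q_A-m)/2}=-\frac12\sum_j\left[\log(1-\theta w_j)+\theta w_j\right],$$

$$J=\max_{0\le\theta<1/w_1}\left[\frac{\theta(1-m)}2-\Lambda(\theta)\right].$$

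We show that

$$J\ge(1-o(1))L.\tag{7}$$

Let $\theta$ be the maximizer, and put $\beta_j=\theta w_j/(1-\theta w_j)$. Stationarity gives $\sum_j\beta_j=\theta$. Therefore

$$J=\frac12\sum_j\left[\beta_j-\log(1+\beta_j)\right]\ge\frac{\|\beta\|^2}{4(1+\|\beta\|)}\ge\frac{\|\beta\|-1}4.$$

Let $T=\sum_j\beta_j(g_j^2-1)$. Tilting the Gaussian measure by $e^{\theta Q_A/2}$ and applying (6) gives

$$2\epsilon\ge P(Q_A>1)=e^{-J}E\left[e^{-T/2}\mathbf 1\{T>0\}\right]\ge p(\delta)\,e^{-J-\delta(4J+1)/2}.$$

Since $\delta$ is arbitrary, (7) follows.

### 3. Proof of Claim 3

The power series of $\Lambda$ has non-negative coefficients and begins with $\theta^2v/4$. Hence $J\le1/(4\kappa^2)$. By (7), $\kappa\to0$, and Claim 2 gives

$$D\sim\frac{m^2}{\kappa^2}\ge(4-o(1))\,m^2L.$$

The same series gives $\Lambda(\theta/2)\le\Lambda(\theta)/4$. Chernoff's bound at half the maximizing $\theta$ then yields $P(Q_A>(1+m)/2)\le e^{-J/4}$. Put $q=(1+m)/(1-m)$. By Claim 1(b), $P(Q_X>q)\le e^{-J/4}$. By Markov's inequality, with probability at least $1-1/L$,

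$$P(Q_X>q\mid X)\le Le^{-J/4}.$$

On the other hand, applying (6) to all principal components but the first gives

$$P(Q_X>q\mid X)\ge p(1)\,P\left(g_1^2>1+\frac{q-m(X)}{w_1(X)}\ \Big|\ X\right).$$

By Claim 2, $q-m(X)\sim1/(1-m)$. Also $P(g_1^2>t)=e^{-(1+o(1))t/2}$ as $t\to\infty$. Comparing the two bounds gives

$$w_1(X)\le\frac{2+o(1)}{(1-m)L}$$

with probability tending to 1. Dividing by $m(X)\sim m/(1-m)$ gives the bound on the first principal component.

Finally, $I-W_0$ acts as the identity on $\ker W_0$, which has dimension at least $N-r$. The min-max principle gives

$$w_j\ge\rho^2/N\ \text{ for }j\le N-r,\qquad w_j\le\rho^2/N\ \text{ for }j>r.\tag{8}$$

So $m\ge\rho^2(1-r/N)$. ∎

### 4. Proof of Claim 4(a)

Split $m=m_0+m_1$ and $v=v_0+v_1$, where $m_1$ and $v_1$ contain the terms with $j\le r$. By (8), $m_0\to\rho^2$ and $v_0\le\rho^4/N$. Define

$$k=\frac{m_1^2}{v_1}\in[1,r],\qquad a=\frac{1-m_0}{m_1}>1.$$

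The function $w\mapsto-\log(1-\theta w)/w$ is convex. Jensen's inequality, with weights $w_j/m_1$, gives

$$\sum_{j\le r}\log(1-\theta w_j)\le k\log(1-\theta m_1/k).$$

For $j>r$ we use $\log(1-\theta w_j)\le-\theta w_j$. Substituting $t=\theta m_1/k$, we obtain

$$J\le\frac k2\max_{0\le t<1}\left[at+\log(1-t)\right]=k\,h(a).$$

By (7), $kh(a)\ge(1-o(1))L$, and hence $h(a)\ge(1-o(1))L/r$.

The function $\Psi_\rho$ is continuous, positive and asymptotically linear. So multiplying its argument by $1+o(1)$ multiplies its value by $1+o(1)$, uniformly. Since $1-m=(a-1)m_1$,

$$\frac{m^2(1-m)^2}{v_1}=k\left(m_0+\frac{1-m_0}a\right)^2(a-1)^2\sim k\,h(a)\,\psi_\rho(a)\ge(1-o(1))\,L\,\Psi_\rho(L/r).$$

Along a subsequence with $v_0/v_1\to0$, Claim 2 finishes the proof.

Along a subsequence with $v_0/v_1$ bounded below, we have $v=O(1/N)$ and $m_1^2\le rv_1\to0$. Then $m\to\rho^2$, and Claim 2 shows that $D$ is of order $N$. This exceeds $L\Psi_\rho(L/r)=O(L^2)$. Every subsequence has a further subsequence of one of these two kinds. ∎

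## Appendix E: Networks that attain the bound (Claim 4(b))

Here we must control all eigenvalues, including complex ones. In this appendix, constants may depend on $\rho$ and $\eta$.

### 1. Powers of a Gaussian matrix

For a $k\times k$ standard Gaussian matrix $G$ and every $n\ge0$,

$$E\|G^n\|_F^2\le E(\chi_k^2)^{n+1},\tag{9}$$

where $\chi_k^2$ is a chi-square variable with $k$ degrees of freedom.

To see this, apply Claim 1(b) in dimension $k$ with $A=I/t$. Then $Q_A=t^2\|\mathbf g\|^2$ and $Q_X=t^2\|(I-tG)^{-1}\mathbf g\|^2$. As $t\to0$, both $\|G\|$ and $\|\mathbf g\|$ are at most $t^{-1/2}$, outside an event whose probability is smaller than every power of $t$. So $E\min\{Q_X,1\}$ has an asymptotic expansion, which can be computed either from the Neumann series or from $Q_A/(1-Q_A)$. Comparing the coefficients of $t^{2n+2}$ gives

$$\sum_{i+j=2n}E\operatorname{tr}\left[G^i(G^T)^j\right]=E(\chi_k^2)^{n+1}.$$

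Every term on the left is non-negative by Wick's formula. Keeping only $i=j=n$ proves (9).

### 2. Choice of the structure

Fix $a_0>1$ such that $\psi_\rho(a_0)\le(1+\eta)\psi_\rho(a)$ for all $a\in[1,a_0]$. Let $a_1$ be the larger of $a_0$ and a minimizer in the definition of $\Psi_\rho(L/r)$. Then $h(a_1)\ge L/r$ and $\psi_\rho(a_1)\le(1+\eta)\Psi_\rho(L/r)$. Put

$$k=\lceil L/h(a_1)\rceil\le r.$$

We have $kh(a_1)=L+O(1)$. This is clear when $a_1$ is bounded. When $a_1$ is large, it lies where $\psi_\rho$ is increasing, so $h(a_1)=L/r$ and no rounding occurs.

Set $a_2=(1+\delta)a_1$ and $a_3=(1+\delta)^2a_1$. Since $a_1\ge a_0$, we can fix $\delta>0$ such that $(a_3-1)^2\le(1+\eta)(a_1-1)^2$. Convexity of $h$, and the boundedness of $a/h(a)$ for $a\ge a_0$, give

$$k\,h(a_2)\ge(1+\delta)L,\qquad ka_3=O(L).\tag{10}$$

Let $U_0$ consist of the first $k$ columns of the identity. Let $\Gamma$ be an $N\times k$ matrix, independent of $W_1$, whose first $k$ rows vanish and whose other entries are independent standard Gaussians. Define

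$$W_0=\frac\sigma{\sqrt N}\,U_0\Gamma^T,\qquad\sigma^2=\frac{(1-\rho^2)N}{\rho^2ka_3}\to\infty.$$

The row and column spaces of $W_0$ are orthogonal. We first average over $\Gamma$, and then fix one realization.

### 3. A bound on the random part

Fix $d>0$ so small that $R=1-2d$ satisfies $R>\rho$ and

$$\sum_{j\ge1}\frac{\rho^{2j}}{R^{2j+2}}<(1+\delta)\frac{\rho^2}{1-\rho^2}.$$

Let $H(\zeta)=\sum_{j\ge1}\zeta^{-j-1}W_1^jU_0$. Let $\mathcal E$ be the event that $W_1$ has spectral radius less than $R$ and

$$\|H(\zeta)\|^2\le(1+\delta)\frac{\rho^2}{1-\rho^2}\qquad\text{for all }|\zeta|=R.$$

We show that $P(\mathcal E^c)\le e^{-N/K}$ for some constant $K$ and all large $N$.

We use two standard facts, for fixed $i$ and $j$. First, $\|W_1^j\|\le(j+1)\rho^j+o(1)$ with probability tending to 1 (see [17] or [10, Theorem 1.4]). Second, orthogonal invariance and Wick's formula give $E[(W_1^T)^iW_1^j]=(\delta_{ij}\rho^{2j}+o(1))I$.

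On the convex set $\{\|W_1\|\le3\}$, whose complement has exponentially small probability, $\|W_1^j\|$ is an $O(N^{-1/2})$-Lipschitz function of $Z$. So is $\mathbf e^T(W_1^T)^iW_1^j\mathbf e'$ for any unit vectors $\mathbf e,\mathbf e'$. Gaussian concentration, applied to Lipschitz extensions, shows that a deviation of any fixed size has probability exponentially small in $N$. Since $k=o(N)$, we can take a union bound over the at most $81^k$ pairs from a $1/4$-net of the unit sphere in $\mathbb R^k$.

Thus, outside an exponentially unlikely event, any fixed number of the matrices $U_0^T(W_1^T)^iW_1^jU_0$ are within any fixed tolerance of $\delta_{ij}\rho^{2j}I$ in operator norm. This controls any fixed truncation of $H$.

For the remainder, fix $\rho_1\in(\rho,R)$ and $j_0$ with $(j_0+2)\rho^{j_0}<\rho_1^{j_0}$. Outside an exponentially unlikely event, $\|W_1^{j_0}\|\le\rho_1^{j_0}$ and $\|W_1\|\le3$. Then $\|W_1^j\|\le K\rho_1^j$ for all $j$. This bounds the spectral radius and the tail of the series, and proves the estimate for $\mathcal E$.

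### 4. The probability of instability

Fix $W_1\in\mathcal E$. Since $\Gamma^TU_0=0$,

$$M(\zeta):=\frac\sigma{\sqrt N}\,\Gamma^T(\zeta I-W_1)^{-1}U_0=\frac\sigma{\sqrt N}\,\Gamma^TH(\zeta).$$

If $W$ has an eigenvalue $\zeta$ with $|\zeta|\ge1-d$, then 1 is an eigenvalue of $M(\zeta)$. In that case $\|M(\zeta)^n\|_F^2\ge1$ for every $n$.

The function $\|M(\zeta)^n\|_F^2$ is subharmonic on $|\zeta|\ge R$, including infinity. By the Poisson formula, its values on $|\zeta|\ge1-d$ are at most $2/d$ times its average over $|\zeta|=R$. Writing $\mathcal B$ for the event that $W$ has spectral radius at least $1-d$, we obtain

$$P_\Gamma(\mathcal B)\le\frac2d\max_{|\zeta|=R}E_\Gamma\|M(\zeta)^n\|_F^2.$$

For $|\zeta|=R$, the rows of $M(\zeta)$ are i.i.d. centered Gaussian vectors in $\mathbb C^k$. Their covariance and pseudo-covariance matrices have norm at most $\sigma^2\|H(\zeta)\|^2/N\le1/(ka_2)$.

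Expand $E\operatorname{tr}[M^n(M^*)^n]$ by Wick's formula. Each summation index occurs twice, so each pairing contributes a product of traces, one for each closed loop of indices. Its modulus is at most $(ka_2)^{-n}k^{\#\text{loops}}$. The same pairing contributes exactly $k^{\#\text{loops}}$ to $E\|G^n\|_F^2$. By (9),

$$E_\Gamma\|M(\zeta)^n\|_F^2\le(ka_2)^{-n}E(\chi_k^2)^{n+1}.$$

Take $n+1=j=\lfloor k(a_2-1)/2\rfloor$ and $\theta=1-1/a_2$. For $x\ge0$, we have $x^j\le(2j/(e\theta))^je^{\theta x/2}$, and $2j/\theta\le ka_2$. Therefore

$$E(\chi_k^2)^j\le(ka_2)^je^{-j}a_2^{k/2}\le(ka_2)^j\,e^{1-kh(a_2)}.$$

Combining these estimates with (10) and $L=o(N)$ gives

$$P(\mathcal B)\le e^{-N/K}+O(L)\,e^{-(1+\delta)L}=o(\epsilon).$$

By Markov's inequality, $P(\mathcal B\mid\Gamma)\le\epsilon$ with probability tending to 1. Since $k=o(N)$, the singular values of $\Gamma/\sqrt N$ are also uniformly $1+o(1)$ with probability tending to 1. We fix a realization of $\Gamma$ with both properties. The resulting deterministic $W_0$ has the required stability.

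### 5. The dimension

The non-zero singular values of $W_0$ are $\sigma_i=(1+o(1))\sigma$. Since $W_0^2=0$, we have $[I-W_0]^{-1}=I+W_0$. In a suitable orthonormal basis, this matrix consists of an identity block and $k$ blocks $\begin{pmatrix}1&\sigma_i\\0&1\end{pmatrix}$. Hence

$$m=\frac{\rho^2}N\Big(N+\sum_i\sigma_i^2\Big)=\rho^2+(1+o(1))\frac{1-\rho^2}{a_3},$$

$$v=\frac{\rho^4}{N^2}\Big(N+\sum_i(4\sigma_i^2+\sigma_i^4)\Big)\sim\frac{(1-\rho^2)^2}{ka_3^2}.$$

The last step uses $ka_3^2=O(L^2)=o(N)$.

Since $a_3\ge a_0>1$, it follows that $m<1$ eventually and $\kappa^{-2}\sim k(a_3-1)^2\ge4kh(a_3)\to\infty$. Claim 2 now gives

$$D\sim k\left(\rho^2+\frac{1-\rho^2}{a_3}\right)^2(a_3-1)^2\le(1+\eta)\,k\,h(a_1)\,\psi_\rho(a_1)\le\left[(1+\eta)^2+o(1)\right]L\,\Psi_\rho(L/r).$$

Since $\eta>0$ was arbitrary, this proves Claim 4(b). ∎
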